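# The Typical Number of Steps of the Successive Approximate Algorithm on a Lexicographically Perturbed Gaussian Cone

Claude

*Autonomous unpublished manuscript*

Xu's successive approximate algorithm finds the best approximation from an intersection of $r$ half-spaces by following the polygonal path of steepest descent. His bound on the number of steps is exponential. We determine the typical number when a Gaussian vector is approximated from a Gaussian random cone in $\mathbb R^n$ whose right-hand sides are perturbed lexicographically. If $r/n$ stays in a compact subinterval of $(0,2)$, the algorithm started at the former apex takes $n^{3/2+o(1)}$ steps with high probability. We also prove polynomial bounds, with high probability, for a restart on the unperturbed cone after a small random change of the approximated point, and for any fixed starting point when the normals are nearly orthogonal and the approximated point is Gaussian with mean near the bounding hyperplanes.

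## 1. INTRODUCTION

Let $K$ be an intersection of $r$ closed half-spaces in $\mathbb R^n$, and let $P_K(x)$ be the best approximation of $x$ from $K$. Dykstra's algorithm converges to $P_K(x)$ geometrically [2], but as a rule does not terminate. Xu [1] introduced the *successive approximate algorithm*, which stays in $K$, has monotone error, and ends exactly at $P_K(x)$. His bound on the number of steps counts subsets of the constraints. He suggested that the actual number, which depends on the problem and the starting point, may be much smaller. We find its order of growth for a random problem.

The iterates are the corners of the steepest descent path, within $K$, of the distance to $x$. For a linear objective the corresponding method is the gravitational method of Chang and Murty [3], which is exponential in the worst case by Morin, Prabhu, and Zhang [4]. Paths of the same kind occur in the inverse scale space method [5] and in the training of diagonal linear networks [6]. Methods that alternate descent steps with minimization over faces have bounds polynomial in the dimension and a condition measure [7], but they follow different paths.

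The classical probabilistic analyses of pivoting, by Borgwardt [8], Adler and Megiddo [9], Todd [10], and Spielman and Teng [11], concern parametric paths. Whether a face lies on such a path can be decided without following the path. Steepest descent has no such description: the time at which it returns to a hyperplane depends on the faces visited since it left. We know of no earlier polynomial bound for it in a random model with $r$ proportional to $n$.

We consider the cone cut out by $r$ Gaussian half-spaces. With high probability it is nontrivial for $r\le(2-\kappa)n$ and reduces to its apex for $r\ge(2+\kappa)n$ [12]. At the apex all constraints are active, so finding the first direction would be the whole problem. We therefore use the lexicographic perturbation of Charnes [13]. A lexicographic choice is also the basis of [9, 10]. The perturbation makes the constraints enter one at a time, but it does not order what follows. Each entry disturbs about $\sqrt n$ earlier constraints, which may then be left and met again repeatedly.

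The main work, Lemma 4, bounds these repetitions. Changing a few random coordinates moves the other slacks very little. This shows that the times of contact are spread out, which limits the oscillation of the direction and in turn improves the estimate for the contacts. In the end only boundedly many constraints can alternate on a short time interval. We use the representation by one-dimensional reflections familiar from Harrison and Reiman [14], and the sign-reversal argument of [9, 10, 12].

Our bounds hold with high probability, and we make no claim about expectations. They count steps, not the work of finding each direction. The case of equal initial slacks with $r$ proportional to $n$ is not settled here.

## 2. MAIN RESULTS

Let $f_1,\dots,f_r\in\mathbb R^n$ and $c_1,\dots,c_r\in\mathbb R$. Write

$$K(I)=\{y\mid\langle f_i,y\rangle\le c_i,\ i\in I\},\qquad K=K(\{1,\dots,r\}),\qquad I(y)=\{i\mid\langle f_i,y\rangle=c_i\}.$$

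Let $F$ be the matrix with rows $f_i$, and let $G=FF^{\mathsf T}$. The numbers $c_i-\langle f_i,y\rangle$ are the *slacks* of $y$. By $\|\cdot\|$ we mean the Euclidean or the operator norm.

DEFINITION. Given $x\in\mathbb R^n$ and $x_0\in K$, put

$$P_j=P_{K(I(x_j))}(x),\qquad x_{j+1}=P_{K\cap[x_jP_j]}(P_j),\tag{2.1}$$

where $[x_jP_j]$ is the segment. The *number of steps* $N$ is the first $j$ with $x_j=P_j$. It is finite, and $x_N=P_K(x)$ [1].

This is Xu's sequence, because the point toward which he moves satisfies the optimality conditions for $P_j$. His preliminary projection changes no slack, and his first step may have length zero. His count therefore differs from $N$ by at most one.

THEOREM 1. *Let $0<\kappa<1$ and $\gamma,A>0$. There are $B$ and $n_0$ such that the following holds for $n\ge n_0$, $1\le r\le(2-\kappa)n$, and $0<\eta\le n^{-B}$. Let $f_1,\dots,f_r,x$ be independent standard Gaussian vectors in $\mathbb R^n$, and let*

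$$c_i=\eta^{\,r+1-i},\qquad x_0=O.$$

*With probability at least $1-n^{-A}$:*

(i) *$N\le r\,n^{1/2+\gamma}$;*

(ii) *$|I(x_{j+1})\setminus I(x_j)|\le n^\gamma$ for all $j<N$;*

(iii) *$I(x_N)$ is also the active set of the best approximation of $x$ from the cone $\{y\mid Fy\le0\}$;*

(iv) *if $r\ge\kappa n$, then $N\ge n^{3/2-\gamma}$.*

By (iii), one further linear solve gives the exact best approximation from the cone. The next two results do not perturb the constraints.

THEOREM 2. *Let $\kappa,\gamma,A,r,f_i$ be as above, with $n$ sufficiently large, and let all $c_i=0$. Let $x',x''$ be further independent standard Gaussian vectors, and let $0<\sigma\le n^{-1/2}$. If $x=x'+\sigma x''$ and $x_0=P_K(x')$, then $N\le n^{1/2+\gamma}$ with probability at least $1-n^{-A}$.*

THEOREM 3. *For every $\gamma>0$ there is an $\varepsilon>0$ such that the following holds for every $A>0$ and all sufficiently large $r$. Let $K$ have unit normals satisfying*

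$$|\langle f_i,f_j\rangle|\le r^{-1+\varepsilon}\quad(i\ne j),\qquad\|G-\mathrm{Id}\|\le r^{-1/2+\varepsilon}.\tag{2.2}$$

*Let $x-\bar x$ be standard Gaussian, where $|c_i-\langle f_i,\bar x\rangle|\le r^\varepsilon/2$ for all $i$. Fix any $x_0\in K$, and let $\varrho$ be the ratio of its largest to its smallest nonzero slack ($\varrho=1$ if there is none). With probability at least $1-r^{-A}$,*

$$N\le r^{1+\gamma}\min\{r,\ 1+\log\varrho\}.$$

Independent uniform unit normals satisfy (2.2) with probability tending to one when $n\ge r^{2-\varepsilon}$.

## 3. PROOF OF MAIN RESULTS

We first describe the algorithm through its slacks. Let $G$ be positive semidefinite and $w^0\ge0$. A *path with data* $(G,\theta,w^0)$ is a right-continuous vector function $\lambda\ge0$ on $[0,\infty)$, with finitely many constant pieces, such that

$$u=\theta+G\lambda,\qquad\Lambda(t)=\int_0^t\lambda(s)\,ds,\qquad w(t)=w^0+t\theta+G\Lambda(t)$$

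satisfy $w\ge0$ and $\lambda_iw_i=0$ for all $i$. The index $i$ *arrives* at time $t>0$ if $w_i(t)=0$ and $w_i>0$ just before $t$. Such a time is a *corner*. We write

$$\|\lambda\|_G^2=\langle\lambda,G\lambda\rangle,\qquad\varphi(\lambda)=\tfrac12\|\lambda\|_G^2+\langle\theta,\lambda\rangle,\qquad y^-=\max(-y,0).$$

LEMMA 1. (a) *The sequence (2.1) gives a path with $\theta=c-Fx$ and $w^0=c-Fx_0$. It has $N$ or $N-1$ corners, and the indices arriving at the $j$th form the set $I(x_j)\setminus I(x_{j-1})$.*

(b) *On any path, $\lambda(t)$ minimizes $\varphi$ among nonnegative vectors supported in $\{i\mid w_i(t)=0\}$. The value $\varphi(\lambda(t))=-\frac12\|\lambda(t)\|_G^2$ is nonincreasing. The supports of $\lambda$ at different corners are different, and $w$ is determined by the data.*

(c) *If $G$ is positive definite, a path exists.*

*Proof.* (a) Write $P_j=x-F^{\mathsf T}\lambda^j$ with Lagrange multipliers $\lambda^j\ge0$, supported on constraints active at both $x_j$ and $P_j$. Starting with $t_0=0$, traverse the $j$th segment by

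$$(1+t)y(t)=(1+t_j)x_j+(t-t_j)P_j,$$

and put $\lambda(t)=\lambda^j$ there. If $P_j\in K$, this piece lasts forever. Otherwise it ends at a time $t_{j+1}$ when a new hyperplane is met. The function $w(t)=(1+t)(c-Fy(t))$ has derivative $c-FP_j=\theta+G\lambda^j$, as required.

(b) By right continuity, $w_i(t)=0$ implies $u_i(t)\ge0$, and $\lambda_i(t)>0$ implies $u_i(t)=0$. These are the optimality conditions. They determine $u(t)$ from $w(t)$, so $w$ is unique. They also show that $\varphi(\lambda(t))$ depends only on the support of $\lambda(t)$. The vector $\lambda(t-)$ is admissible at time $t$. At a corner it is not optimal, since an arriving index has $u_i(t-)<0$.

(c) Realize $G$ by independent vectors, take $x=O$ and $c=\theta$, solve $Fx_0=c-w^0$, and use (a). ∎

LEMMA 2. *Let $0<\mu\le1$ and $\|G\|\le1/\mu$. Suppose $\lambda(s)$ is supported in $U$ for $s\le t$, where $t>0$. Let $\lambda^*$ minimize $\varphi$ among nonnegative vectors supported in $U$, let $I$ be its support, and put $u^*=\theta+G\lambda^*$. Assume*

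$$\|\lambda^*\|\le1/\mu,\qquad G_{II}\ge\mu\,\mathrm{Id},\qquad\lambda_i^*+u_i^*\ge\mu\quad(i\in U).\tag{3.1}$$

*If $t\ge8\mu^{-4}\|w_U^0\|$, then $\lambda(t)=\lambda^*$.*

*Proof.* Since $\|\lambda(s)\|_G$ is nondecreasing,

$$0\le\langle\lambda^*,w(t)\rangle\le\langle\lambda^*,w^0\rangle-t\|\lambda^*\|_G\big(\|\lambda^*\|_G-\|\lambda(t)\|_G\big).$$

Hence

$$\langle u^*,\lambda(t)\rangle+\tfrac12\|\lambda(t)-\lambda^*\|_G^2=\varphi(\lambda(t))-\varphi(\lambda^*)\le\langle\lambda^*,w^0\rangle/t\le\mu^3/8.$$

The part of $\lambda(t)$ outside $I$ thus has norm at most $\mu^2/8$, and $\|(\lambda(t)-\lambda^*)_I\|\le\mu/2+\mu/8$. So $\lambda(t)$ is positive on $I$, and $\lambda^*$ is admissible at time $t$. The left side of the last display must then vanish, which gives $\lambda(t)=\lambda^*$. ∎

Suppose also that $\|u\|_\infty\le1/\mu$ throughout and that (3.1) holds for every set $U=\{i\mid w_i^0\le s\}$. Put $\Gamma=8\sqrt r\,\mu^{-4}$. Then all corners lie in

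$$\bigcup_i\,[w_i^0/\Gamma,\ \Gamma w_i^0].\tag{3.2}$$

Indeed, at any other time $t>0$ the indices with $w_i^0>\Gamma t$ have not arrived, and Lemma 2 applies to the set $U$ of the remaining ones.

We shall also exchange variables. Given a set $I$, put $(b_i,z_i)=(\lambda_i,u_i)$ for $i\in I$ and $(b_i,z_i)=(u_i,\lambda_i)$ otherwise. If $G_{II}$ is invertible, the relation $u=\theta+G\lambda$ becomes

$$b=b^I+M^Iz.$$

We call $M^I$ the *exchange of $G$ on $I$*. Exchanging twice restores the matrix.

LEMMA 3. *Let $E$ be a square matrix with $\|E\|\le1/2$, and put $e_*=\max|E_{ij}|+2\|E\|^2$. Let $D$ be diagonal with entries in $[-1,1]$.*

(a) *If $y=\alpha+e+E(q-Dy)$, then $\|y-\alpha\|_\infty\le2\|e\|+e_*(\|q\|_1+\|\alpha\|_1)$.*

(b) *Every exchange of $\mathrm{Id}+E$ has the form $\mathrm{Id}+E'$, with $\|E'\|\le2\|E\|$ and $|E'_{ij}|\le e_*$.*

*Proof.* The matrix $(\mathrm{Id}+ED)^{-1}E=E-ED(\mathrm{Id}+ED)^{-1}E$ has norm at most $2\|E\|$ and entries of modulus at most $e_*$. Part (a) follows from $(\mathrm{Id}+ED)(y-\alpha)=e+E(q-D\alpha)$.

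For (b), let $\Pi$ be the coordinate projection onto $I$ and put $\hat E=(\mathrm{Id}-2\Pi)E$. With $\theta=0$ we have $b-z=\hat E\lambda$ and $\lambda=z+\Pi(b-z)$. Thus $E'=(\mathrm{Id}-\hat E\Pi)^{-1}\hat E$, and the same bounds apply. ∎

The next lemma is the principal estimate.

LEMMA 4. *For every $0<\gamma<1/4$ there is an $\varepsilon>0$ such that the following holds for every $A>0$ and all sufficiently large $k$. Put $L=k^\varepsilon$, and let $T>0$. Let $\xi$ be a Gaussian vector with at most $k$ coordinates, arbitrary mean, and covariance at least $\frac12\mathrm{Id}$. For $\xi$ in a Borel set $\Omega$, let data $(G,\theta,w^0)$ of the same dimension depend measurably on $\xi$. With $E=G-\mathrm{Id}$, suppose that*

$$|E_{ij}|\le L/k,\qquad\|E\|\le Lk^{-1/2},\qquad\|\theta\|_\infty\le L,\tag{3.3}$$

$$\|\Delta\theta-\Delta\xi\|+k^{1/2}\|\Delta G\|\le Lk^{-1}\|\Delta\xi\|,\qquad\|\Delta w^0\|\le k^{-4}T,\tag{3.4}$$

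*where $\Delta$ denotes the difference of the values at any two points of $\Omega$. Then, apart from a subset of $\Omega$ of probability at most $k^{-A}$, the path has at most $k^{1+\gamma}$ corners in $[T,2T]$, and at most $k^\gamma$ indices arrive at each of them.*

*Proof.* Put $\delta=\gamma/3$. We write $\lesssim$ for an inequality that holds, for large $k$, up to a factor $L^C$ with $C$ absolute. We choose $\varepsilon$ so small that all these factors are below $k^{\delta/10}$, and then fix a large integer $p$ depending on $A,\delta,\varepsilon$. Subsets of probability $O(k^{-A-3})$ will be discarded from $\Omega$.

Given the other coordinates, any $p$ coordinates of $\xi$ have conditional density at most one. This gives the following principle.

$(*)$ *Let $|J|=p$. If any two points of an event that agree outside $J$ satisfy $\|\Delta\xi\|_\infty\le\rho$, the event has probability at most $\rho^p$.*

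We use it to bound factorial moments. If a count $Z$ has $p$th factorial moment at most $V^p$, then

$$\Pr(Z\ge p)\le V^p,\qquad\Pr(Z\ge p+LV)\le L^{-p}.\tag{3.5}$$

(a) *Comparison of velocities.* Put $a=u-\lambda=\theta+E\lambda$. Then $\lambda_i=a_i^-$ when $w_i=0$, and $\lambda_i=0$ otherwise. In particular, while $a_i<0$ the slack $w_i$ decreases until it vanishes and then stays zero. From $\|\lambda\|_G^2=-\langle\theta,\lambda\rangle$ we get

$$\|\lambda\|\le2\|\theta\|\lesssim\sqrt k,\qquad\|E\lambda\|\lesssim1,\qquad\|a\|_\infty\lesssim1.$$

Compare the path for $\xi$ at time $s$ with the path for $\xi'$ at time $s'$, marking the latter by primes. Define

$$Q=\sum_{i:\ w_i(s)>0=w_i'(s')}a_i(s)^-,$$

and define $Q'$ symmetrically. Since $y\mapsto y^-$ is nonincreasing and 1-Lipschitz, $\Delta\lambda=q-D\Delta a$, where $D$ is diagonal with entries in $[0,1]$ and $\|q\|_1=Q+Q'$. Moreover $\Delta a=\Delta\xi+e+E\Delta\lambda$, where $e=\Delta\theta-\Delta\xi+(\Delta G)\lambda'$. Lemma 3(a) and (3.4) give

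$$\|\Delta a-\Delta\xi\|_\infty\lesssim k^{-1}(Q+Q'+\|\Delta\xi\|_1).\tag{3.6}$$

(b) *Most of the $a_i$ never change sign.* Put $\tau=k^{-1/6}$. By (3.4), the event that $|\theta_j|\le2\tau$ for all $j\in J$ satisfies $(*)$ with $\rho=8\tau$. By (3.5) we may assume that the number of indices with $|\theta_i|\le2\tau$ is $\lesssim k^{5/6}$.

Choose $O(k^{1/3})$ times $0=s_0<s_1<\cdots$ so that each of the open intervals into which they divide $(0,\infty)$ contains the first zero of $w_i$ for at most $k^{2/3}$ indices $i$. Let

$$\mathcal B=\{i\mid|\theta_i|\le2\tau,\ \text{or}\ |(E\lambda(s_l))_i|\ge\tau\text{ for some }l\}.$$

The second condition holds for $\lesssim k^{1/3}\tau^{-2}=k^{2/3}$ indices. Since $\|E\lambda\|_1\lesssim\sqrt k$,

$$|\mathcal B|\lesssim k^{5/6},\qquad\sum_{i\in\mathcal B}|a_i(t)|\lesssim k^{2/3}\quad\text{for all }t.\tag{3.7}$$

We claim that $a_i(t)\theta_i>0$ for all $t$ and all $i\notin\mathcal B$. Otherwise let $t$ be the first time of failure, and let $s_l$ be the last chosen time not exceeding $t$. Apply (3.6) to these two times on one path. The indices of $\mathcal B$ contribute $\lesssim k^{2/3}$ to $Q+Q'$. Those with $\theta_i>0$ contribute $\lesssim\sqrt k$, because $a_i^-\le|(E\lambda)_i|$. For each remaining index, $w_i$ is nonincreasing on $[0,t]$, so it contributes only if its first zero lies in $(s_l,t]$. Thus $\|a(t)-a(s_l)\|_\infty\lesssim k^{-1/3}$. For $i\notin\mathcal B$ this gives $|a_i(t)-\theta_i|<2\tau<|\theta_i|$, a contradiction.

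(c) *Comparison of slacks.* Fix a time in $[T,2T]$, and rescale time and $w^0$ so that it becomes $1$. Put $X=w-\Lambda=w^0+t\theta+E\Lambda$, whose right derivative is $a$. Since $X_i+\Lambda_i\ge0$, with equality whenever $\Lambda_i$ increases,

$$\Lambda_i(t)=\max_{s\le t}X_i(s)^-.\tag{3.8}$$

For $i\notin\mathcal B$ the function $X_i$ is monotone, so $\Lambda_i(t)=X_i(t)^-$. For two points of $\Omega$ let

$$\Phi=\max_{t\le1}\|\Delta X(t)-t\Delta\xi\|_\infty.$$

At each $t\le1$ we can write $\Delta\Lambda=q-D\Delta X$, where $q$ is supported in $\mathcal B\cup\mathcal B'$ and $|q_i|\le|\Delta\xi_i|+\Phi$ by (3.8). Also $\Delta X=t\Delta\xi+e+E\Delta\Lambda$, with $\|e\|\lesssim k^{-4}+k^{-1}\|\Delta\xi\|$. Lemma 3(a) and (3.7) yield $\Phi\lesssim k^{-4}+k^{-1}\|\Delta\xi\|_1+k^{-1/6}\Phi$. Therefore

$$\Phi\lesssim k^{-4}+k^{-1}\|\Delta\xi\|_1.\tag{3.9}$$

(d) *Counting small quantities.* Let $H_1$ be a power of two within a factor two of $k^{-1+\delta}$. The letters $H,H'$ will denote powers of two in $[H_1,1]$. Define

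$$U_i^H=\frac{X_i(1)-X_i(1-H)}H,\qquad Y_i^H=\frac{X_i(1)+\Lambda_i(1-H)}H.$$

By (3.8), $HY_i^H$ is the maximum of $X_i(1)$ and the numbers $X_i(1)-X_i(s)$ with $s\le1-H$. Between two paths, each of these changes by $\Delta\xi_i$ times a factor in $[H,1]$, with error at most $2\Phi$. Hence

$$\min\{|\Delta U_i^H|,|\Delta Y_i^H|\}\ge|\Delta\xi_i|-\frac{2\Phi}H,\qquad|\Delta Y_i^H|\le\frac{2\Phi}H\ \text{ if }\Delta\xi_i=0.\tag{3.10}$$

If $\Delta\xi$ is supported on $p$ coordinates, (3.9) gives $2\Phi/H\le k^{-2}+\frac12\|\Delta\xi\|_\infty$. Choose one of the quantities $U_j^H,Y_j^H$ for each $j\in J$. For $\rho\ge k^{-2}$, the event that all chosen quantities have modulus at most $\rho$ then satisfies $(*)$ with $6\rho$.

Let $S(\rho)$ be the set of $i$ for which $|U_i^H|\le\rho$ or $|Y_i^H|\le\rho$ for some $H$. Its size has $p$th factorial moment at most $(Ck\rho\log k)^p$. Put $\rho_0=k^{-1-\delta/2}$. Applying (3.5) to $2\rho_0$ and to the powers of two in $[k^{-2},1]$, we may assume

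$$|S(\rho)|\lesssim1+k\rho\quad\text{for all }\rho\ge0,\qquad|S(2\rho_0)|<p.\tag{3.11}$$

(e) *Oscillation of the velocities.* Let $\omega(H)$ be the maximum of $\|a(s)-a(s')\|_\infty$ over $s,s'\in[1-H,1]$. By convention, $\omega(2)=\sup_t\|a(t)\|_\infty$. We prove that

$$\omega(H)\lesssim H.\tag{3.12}$$

Call $i$ *$H$-critical* if $a_i$ does not have one strict sign throughout $[1-H,1]$. Such an index has $|a_i|\le\omega(H)$ there. It belongs to $S(\omega(H))$, since $U_i^H$ is the mean of $a_i$.

Suppose instead that $i$ is not $H$-critical and arrives in $(1-h,1]$, where $h\le H$. Let $H'\ge H$ be largest such that $i$ is not $H'$-critical. On $[1-H',1]$ we have $-\omega(2H')\le a_i<0$, and $\Lambda_i$ is constant until the arrival. So $H'Y_i^{H'}$ is the integral of $a_i$ from the arrival to time $1$, and

$$|Y_i^{H'}|\le h\,\omega(2H')/H'.\tag{3.13}$$

Apply (3.6) to two times in $[1-H,1]$ on one path. An index that is not $H$-critical contributes only if it arrives between them. By (3.11) and (3.13) with $h=H$,

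$$\omega(H)\lesssim k^{-1}+\omega(H)^2+\sum_{H'\ge H}\frac H{H'}\,\omega(2H')^2.\tag{3.14}$$

We also have an initial estimate. The indices outside $\mathcal B$ have $H'=1$ and contribute $\lesssim1+kH$, so (3.7) gives $\omega(H)\lesssim H+k^{-1/3}$. By (3.14), a bound $\omega(H)\lesssim H+\zeta$ for all $H$ implies $\omega(H)\lesssim H+\zeta^2$. Two applications prove (3.12).

(f) *Only boundedly many velocities are very small.* Put $h=k^{-1-\delta}$ and $W=[1-h,1]$. By (3.12) and (3.13), an index that arrives in $(1-h,1]$ is $H_1$-critical or belongs to $S(\rho_0)$. Hence

$$\#\{i\mid i\text{ arrives in }(1-h,1]\}\lesssim k^\delta.\tag{3.15}$$

Let $H_0$ be a power of two within a factor two of $k^{-2/3}$. By (3.11) and (3.12),

$$\sum_{i\ H_0\text{-critical}}|a_i(s)|\lesssim kH_0^2\lesssim k^{-1/3},\qquad s\in W.\tag{3.16}$$

We claim that, after a further discard, at each $s\in W$ fewer than $p$ indices satisfy $|a_i(s)|\le k^{-5/4}$.

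Fix $J$ with $|J|=p$, and fix the coordinates of $\xi$ outside $J$. Consider all pairs $(\xi,s)\in\Omega\times W$ with these coordinates and with $|a_j(s)|\le k^{-5/4}$ for $j\in J$. They satisfy $|U_j^{H_1}|\lesssim H_1$ on $J$. By (d) and (3.9), any two of them have

$$\|\Delta\xi\|_1\lesssim k^{-1+\delta},\qquad\Phi\lesssim k^{-2+\delta},\qquad2\Phi/H_0\le\rho_0.$$

Select one pair, if there is any, and let $\mathcal A$ be its set $S(2\rho_0)$. Divide the pairs into at most $2^p$ classes according to the set $\{i\in\mathcal A\mid w_i(s)=0\}$.

Take two pairs in one class. Suppose that an index $i\notin J$ contributes to $Q$ and is not $H_0$-critical for the first path. Choose $H'\ge H_0$ as in (e). Then $w_i$ is nonincreasing on $[1-H',1]$ and positive at $s$. Since $w_i'(s')=0$, formula (3.8) gives $w_i(1)\le w_i(s')\le2\Phi$. If $i$ arrives in $(s,1]$, then (3.13) applies. If it does not, then $H'Y_i^{H'}=w_i(1)$. In both cases $|Y_i^{H'}|\le\rho_0$. By (3.10), $i\in\mathcal A$. This is impossible, because $w_i(s)>0=w_i'(s')$ and the pairs lie in one class.

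Thus $Q\lesssim k^{-1/3}$ by (3.16), and likewise for $Q'$. Now (3.6), read on the coordinates in $J$, gives $\|\Delta\xi\|_\infty\le3k^{-5/4}$ within each class. Summing $(*)$ over the classes and over $J$ bounds the exceptional probability by $2^p(3k^{-1/4})^p$. The claim follows.

(g) *Counting corners.* Fewer than $p$ indices that are not $H_0$-critical arrive in $(1-h,1]$, and each arrives once. Their arrivals divide $W$ into at most $p$ intervals, taken closed on the left. On each of them $a$ varies by $\lesssim k^{-4/3}$, by (3.6) and (3.16). By (f), all but at most $p$ of the $a_i$ keep a strict sign there.

An index whose $a_i$ keeps a strict sign changes its membership in the support of $\lambda$ at most once, and only by arriving. By (3.15), $\lambda$ therefore has $\lesssim p\,2^pk^\delta$ supports on $W$. Lemma 1(b) gives the same bound for the corners.

Finally, cover $[T,2T]$ by $O(k^{1+\delta})$ intervals $((1-h)t,t]$ with $t\in[T,2T]$, and add the exceptional probabilities. The number of corners is $\lesssim k^{1+2\delta}$, and (3.15) bounds the simultaneous arrivals. ∎

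We next collect the properties of Gaussian data. Here $\ell=n^{\varepsilon'}$ with a small fixed $\varepsilon'>0$. Factors $C$ may depend on $\kappa$, while exponents in $\ell^C$ are absolute. We adjoin an independent Gaussian vector $f_{r+1}$, with $c_{r+1}=0$, for notation only.

LEMMA 5. *Take the data of Theorem 1, allowing also $\eta=0$, with $B$ sufficiently large. Let $1\le m\le r+1$. Let $v$ be the best approximation of $x$ from the first $m-1$ half-spaces, let $I$ be its active set among them, and put $d=n-|I|$. Retain the first $m$ constraints and divide them by $\sqrt d$. With probability $1-O(n^{-A-3})$, the set $I$ is the same as for $\eta=0$, and:*

(a) *$d\ge\kappa n/4$, $\ \|G\|\le C$, $\ G_{II}\ge C^{-1}\mathrm{Id}$, $\ \|x\|\le2\sqrt n$, and $d/2\le\|v\|^2\le2d$;*

(b) *for $M=M^I$ and $M=M^{I\cup\{m\}}$, every $J$ with $|J|\le n^{2/3}$ satisfies $\|M_{JJ}-\mathrm{Id}\|\le\ell\sqrt{|J|/n}$;*

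(c) *$n^{-A-4}\le|b_j^I|\le\ell$ for $j\le m$, and $\#\{j\mid|b_j^I|\le\tau\}\le\ell(1+n\tau)$ for all $\tau>0$;*

(d) *if $m\ge\kappa n/2$, at least $\sqrt n/\ell$ indices $j<m$ outside $I$ have $|b_j^I|\le n^{-1/2}$.*

*Proof.* First let $\eta=0$. Fix a deterministic $I\subset\{1,\dots,m-1\}$ with $\big||I|-(m-1)/2\big|\le\kappa n/8$, and let $v$ be the component of $x$ orthogonal to $\{f_i\}_{i\in I}$. We use the following bound [15, Theorem II.13]: for $s\le s'$, the singular values of an $s\times s'$ standard Gaussian matrix lie within $\sqrt s+y$ of $\sqrt{s'}$ with probability at least $1-2e^{-y^2/2}$. This gives (a).

For fixed $J$, project the $f_j$, $j\in J$, onto the orthogonal complement of $\{f_i\}_{i\in I\setminus J}$. The projections are independent Gaussian vectors in dimension $d+|I\cap J|$, and $M^I_{JJ}$ is the exchange of their Gram matrix on $I\cap J$. Take $y=\sqrt{|J|}\log n$, sum over $J$, and use Lemma 3(b). This proves (b) for $I$. The proof for $I\cup\{m\}$ is the same.

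Given $F$, the vector $b^I$ is centered Gaussian with covariance $\frac12(M^I+(M^I)^{\mathsf T})$. By (b), its variances are at most $2$, and any fixed number of its coordinates have joint density at most one. Gaussian tails and the moment argument of (3.5), with $\tau$ running through powers of two, give (c). Given $x$ and $\{f_i\}_{i\in I}$, the $b_j^I$ with $j\notin I$ are independent with variance $\|v\|^2/d$. A binomial tail bound gives (d). All these estimates hold with some margin in their constants.

Replacing $f_j$ by $-f_j$ reverses the sign of $b_j^I$ alone and preserves (a)–(d). Therefore

$$\Pr\big(b_j^I>0\text{ for all }j<m,\text{ and (a)–(d)}\big)=2^{1-m}\Pr\big(\text{(a)–(d)}\big).$$

On the event on the left, $v$ is the best approximation and $I$ is its active set. These events are thus disjoint for different $I$. The sets $I$ considered make up all but an exponentially small fraction of the $2^{m-1}$ subsets. Summation proves the lemma for $\eta=0$.

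For $\eta>0$ the matrices are unchanged, and by (a) the vectors $b^I$ and $v$ change by $O(\eta)$. For large $B$ this preserves the signs and the estimates. ∎

*Proof of Theorem 1.* We may assume $\gamma<1/4$. Suppose the conclusions of Lemma 5 hold for all $m$. The case $m=r+1$ gives (iii), and shows that a last step ending at $t=\infty$ meets no new hyperplane.

(a) *Stages.* Since $O\in K$, we have $\|P_j-x\|\le\|x\|$, and so $\|u\|_\infty\le Cn$. Thus (3.2) applies, with $\Gamma$ bounded by a power of $n$ independent of $B$. All corners lie in the intervals $[c_m/\Gamma,\Gamma c_m]$, which are disjoint for large $B$. Call the $m$th interval *stage $m$*. Up to its end, the path is that of the first $m$ constraints alone.

Use the notation and normalization of Lemma 5. Just before stage $m$, Lemma 2 shows that $\lambda$ equals the multiplier $\bar\lambda$ of $v$. Put $\bar u=\theta+G\bar\lambda$. If $\bar u_m>0$, the stage has no corner. Otherwise put

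$$\beta=-\bar u_m,\qquad\sigma=\beta/\sqrt d.$$

The first corner $t_*$ of the stage is the arrival of $m$ alone. Since $u=\bar u$ between $\Gamma c_{m-1}$ and $t_*$ (with $c_0=0$),

$$w_j(t_*)/t_*=\bar u_j+O(n\Gamma^2\eta),\qquad j<m.\tag{3.17}$$

By Lemma 5(c), with $\Gamma$ chosen large enough, all other corners $t$ of the stage satisfy

$$\Gamma^{-1}\le(t-t_*)/t_*\le\Gamma^2.\tag{3.18}$$

(b) *Reduction to about $\sqrt n$ indices.* Put $I^+=I\cup\{m\}$ and $b^+=b^{I^+}$. Then $b_m^+=\beta/M^I_{mm}$, and $b_j^+=b_j^I+M^I_{jm}b_m^+$ for $j<m$. Since $b^I_j>0$ for $j<m$, Lemma 5(b),(c) give

$$b_m^+\ge\beta/2,\qquad|b_j^+-b_j^I|\le3\ell\sigma\quad(j<m),\qquad\|(b^+)^-\|\le C\ell^{5/2}n^{1/4}\sigma.\tag{3.19}$$

Let $R=\{j<m\mid b_j^I\le\ell^{10}\sigma\}$, so that $|R|\le C\ell^{12}\sqrt n$. Impose $u_j=0$ on $I^+\setminus R$ and $\lambda_j=0$ outside $I^+\cup R$. Eliminating these indices leaves a reduced problem on $R$, whose matrix is positive definite by Lemmas 5(b) and 3(b). Take its path from $w_R(t_*)$, and recover the eliminated variables from the linear equations. We show that they remain positive.

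Let $z$ be the variables of the exchange on $I^+$, which are now supported in $R$. Let $\hat\lambda$ be the vector corresponding to $z=0$. Then

$$\varphi(\lambda)-\varphi(\hat\lambda)=\sum_{j\notin I^+}b_j^+z_j+\tfrac12\langle z,M^{I^+}z\rangle\ge-\|(b^+)^-\|\,\|z\|+\tfrac14\|z\|^2.$$

The positive part of $\hat\lambda$ is admissible at time $t_*$. By Lemma 1(b), the left side is therefore always at most $\frac12\|\hat\lambda^-\|_G^2\le C\|(b^+)^-\|^2$. Hence $\|z\|\le C\ell^{5/2}n^{1/4}\sigma$. For $j\notin R$, Lemma 5(b) yields

$$|b_j-b_j^+|\le\ell\sqrt{(|R|+1)/n}\,\|z\|\le C\ell^{19/2}\sigma.$$

Together with (3.19), this gives $b_j>0$ outside $R$. So the reduced path extends to a path for the first $m$ constraints. By uniqueness, it describes the rest of the stage.

(c) *The upper bound.* Let $\tilde f_j$ be the component of $f_j$ orthogonal to $\{f_i\}_{i\in I\setminus R}$, and put

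$$\tilde G=(\langle\tilde f_i,\tilde f_j\rangle)_{i,j\in R},\qquad g=(\langle\tilde f_j,f_m\rangle)_{j\in R},\qquad\nu=\|\tilde f_m\|^2,\qquad\xi=\sqrt d\,g.$$

The matrix $\left(\begin{smallmatrix}\tilde G&g\\g^{\mathsf T}&\nu\end{smallmatrix}\right)$ is an exchange of the block of $M^I$ on $R\cup\{m\}$. By Lemma 3(b), it differs from the identity by at most $\ell^Cn^{-1/2}$ in each entry and $\ell^Cn^{-1/4}$ in norm. Measure velocities in units of $\sigma$ and time by $(t-t_*)/t_*$. The reduced data become

$$G^\circ=\tilde G-\frac{gg^{\mathsf T}}\nu,\qquad\theta^\circ=\frac{\bar u_R-G^\circ\bar\lambda_R}\sigma+\frac\xi\nu,\qquad w^\circ=\frac{w_R(t_*)}{\sigma t_*}.\tag{3.20}$$

Condition on $x,f_1,\dots,f_{m-1}$ and $\langle f_m,v\rangle$. These determine $\beta$, $R$, and $\tilde G$. Put $\hat v=v/\|v\|$ and $\chi_j=\langle\tilde f_j,\hat v\rangle$ for $j\in R$. We have $\langle f_j,v\rangle=c_j-\bar u_j$, and the projection of $v$ on the span of $\{f_i\}_{i\in I}$ is $O(\eta)$. Hence $\|\chi\|\le\ell^Cn^{-3/4}$. So $\xi$ is Gaussian with covariance $\Sigma=\tilde G-\chi\chi^{\mathsf T}$, which lies between $\frac12\mathrm{Id}$ and $2\,\mathrm{Id}$.

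Condition also on the component of $f_m$ orthogonal to $v$ and to the $\tilde f_j$, $j\in R$. This component is independent of $\xi$. Let $\Omega$ be the set of $\xi$ for which the conclusions of Lemma 5 hold up to index $m$. For two points of $\Omega$,

$$\Delta f_m=d^{-1/2}\sum_{j\in R}(\Sigma^{-1}\Delta\xi)_j\,(\tilde f_j-\chi_j\hat v).$$

As $\Delta\nu=\langle\tilde f_m+\tilde f_m',\Delta f_m\rangle$ and $\|g\|\le\ell^Cn^{-1/4}$, it follows that

$$|\Delta\nu|+\|\Delta G^\circ\|\le\ell^Cn^{-3/4}\|\Delta\xi\|.$$

Both $\|\xi\|$ and $\|\bar\lambda_R\|/\sigma$ are at most $\ell^Cn^{1/4}$, and $|\nu-1|\le\ell^Cn^{-1/2}$. Thus (3.20) gives

$$\|\theta^\circ\|_\infty\le\ell^C,\qquad\|\Delta\theta^\circ-\Delta\xi\|\le\ell^Cn^{-1/2}\|\Delta\xi\|.$$

By (3.17), $\|\Delta w^\circ\|$ is below any prescribed negative power of $n$ when $B$ is large.

Take $k=\lceil\ell^{13}\sqrt n\rceil$, with $\varepsilon'$ sufficiently small. Conditions (3.3) and (3.4) then hold for every $T\ge1/\Gamma$. Apply Lemma 4, with $2A+8$ in place of $A$, to $O(\log n)$ intervals covering (3.18). The stage has $O(k^{1+\gamma}\log n)$ corners, with at most $k^\gamma$ arrivals at each. Summing over the stages proves (i) and (ii).

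(d) *The lower bound.* Let $r\ge\kappa n$, and consider the stages $m\ge\kappa n/2$. Given $x,f_1,\dots,f_{m-1}$ with $\|v\|^2\ge d/2$, the probability that $\beta\ge1$ is bounded below by a positive constant. By Azuma's inequality, apart from an exponentially small probability, at least $n/C$ of these stages have $\beta\ge1$.

In such a stage $\sigma\ge n^{-1/2}$, so the set $R_0$ of indices in Lemma 5(d) lies in $R$. Under the conditioning in (c), the mean of $\xi$ has norm $o(1)$. Choose a 1-Lipschitz function $\psi$ between the indicators of $(-\infty,-4]$ and $(-\infty,-3]$. Gaussian concentration for $\sum_{j\in R_0}\psi(\xi_j)$ shows that a fixed positive fraction of $R_0$ has $\xi_j\le-3$, except with probability $e^{-|R_0|/C}$.

On the last piece of the reduced path, (3.20) gives

$$a_j=\bar u_j/\sigma+\xi_j/\nu+e_j\quad(j\in R_0),\qquad e=(G^\circ-\mathrm{Id})(\lambda-\bar\lambda_R/\sigma).$$

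Here $\bar u_j/\sigma\le1$ and $\|e\|\le\ell^C$. Hence at least $\sqrt n/(C\ell)$ indices of $R_0$ have $a_j<0$ on this unbounded piece, and so have zero slack there. Their slacks were positive at $t_*$, so they arrived during the stage. At most $k^\gamma$ arrive together. The total number of corners is therefore at least $n^{3/2}/(C\ell k^\gamma)$, which proves (iv) for small $\varepsilon'$. ∎

*Proof of Theorem 2.* Apply Lemma 5, with $\eta=0$ and $m=r+1$, to $x'$ and to $x/\sqrt{1+\sigma^2}$. Let $I$, $b^I$, and $\bar u$ belong to $x'$. Then $w^0=\bar u$. The bound on $u$, Lemma 5(c), and Lemma 2 with $U=\{1,\dots,r\}$ put all corners in $[1/\Gamma,\Gamma]$, for a power $\Gamma$ of $n$.

Let $b^+$ be the constant vector of the exchange on $I$ for the point $x$. By Gaussian tails we may assume $\|b^+-b^I\|_\infty\le\ell\sigma$. Part (b) of the preceding proof then applies with $I^+=I$, and reduces the path to the set $R$ with matrix $\tilde G$. Given $F$ and $x'$, this matrix and the initial slacks are fixed. The reduced vector $\theta/\sigma$ is Gaussian with covariance $\tilde G$, and its mean has coordinates of modulus at most $\ell^C$. Apply Lemma 4 to $O(\log n)$ intervals, with this vector as $\xi$ and $k$ as before. ∎

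*Proof of Theorem 3.* The vector $\theta=c-Fx$ is Gaussian with covariance $G\ge\frac12\mathrm{Id}$. By Gaussian tails we may assume $\|\theta\|_\infty\le r^\varepsilon$.

Fix $U=\{i\mid w_i^0\le s\}$. In the notation of Lemma 2, the vector $a^*=(u^*-\lambda^*)_U$ satisfies $a^*=\theta_U+(G_{UU}-\mathrm{Id})(a^*)^-$. By Lemma 3(a), changing $\theta_i$ alone changes $a_i^*$ by at least half as much. Hence $\Pr(|a_i^*|<\mu)\le4\mu$. With $\mu=r^{-A-3}$, condition (3.1) holds for all such $U$, except with probability $O(r^{-A-1})$.

So all corners lie in the set (3.2). It is covered by $O(\min\{r\log r,\ \log r+\log\varrho\})$ deterministic intervals $[T,2T]$. Apply Lemma 4 to each, with $k=r$, $\xi=\theta$, and with $\min\{\gamma/2,1/8\}$ and $A+3$ in place of $\gamma$ and $A$. ∎

Finally, we indicate what is missing for equal initial slacks when $r$ is proportional to $n$. In Theorem 1 the path settles at an optimal face before each new constraint enters, and sign reversal gives the distribution of that face. With equal slacks the stages overlap, and we have no counterpart of Lemma 5 for the faces visited.
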